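# Fast Matching Posteriors from Bounded Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference over an unknown matching is a basic task in data association, learning to rank, and compound decision theory. Formally, one is given $x_1,\dots,x_n,y_1,\dots,y_n\in[-B,B]^d$ and must sample a permutation $\sigma$ with probability proportional to $\prod_iA_{i,\sigma(i)}$, where $A_{ij}=\exp(\langle x_i,y_j\rangle/d)$. Outside a few special regimes, known provable samplers take time well above $n^2$, although the input has only $2nd$ numbers.

We show that almost linear time is possible in two settings.

- If $d=O(\log n)$ and $B=o(\sqrt{\log n})$, one can sample to total variation error $1/\mathrm{poly}(n)$ in time $n^{1+o(1)}$. At $B=\Theta(\sqrt{\log n})$, the Orthogonal Vectors Hypothesis rules out truly subquadratic time.
- If $d=1$ and the two sorted lists are within $\mathrm{polylog}(n)$ of each other, then time $n\,\mathrm{polylog}(n)$ suffices for every $B$. This covers one-dimensional Gaussian matching at every noise level, the Mallows model with Spearman's distance at every temperature, and the permutation-invariant oracle for arbitrary Gaussian means.

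Both results combine the polynomial method with a new sampler for matrices that have a positive factorization of rank $r$. Its running time is nearly linear in $n$ and polynomial in $r$.

## 1 Introduction

Many learning problems contain a hidden permutation. If known points are shuffled and observed in Gaussian noise, the posterior of the shuffle measures the uncertainty in any estimated correspondence [FWY26]. Its mean gives the best permutation-invariant rule, the benchmark of compound decision theory [GR09, HN24]. In ranking, the Mallows model with Spearman's distance gives $\sigma$ the weight $\exp(-\beta\sum_i(i-\sigma(i))^2)$. After expanding the squares, all of these take the following form.

**Definition 1.1 (Gibbs matching).** For a nonnegative $n\times n$ matrix $A$ with positive permanent, $\mathcal G_A$ is the distribution on permutations proportional to $\prod_iA_{i,\sigma(i)}$.

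**Definition 1.2 (Approximate Matching Sampling, $\mathsf{AMS}(n,d,B,\epsilon)$).** Given $x_i,y_j\in[-B,B]^d$ for $i,j\in[n]$, let $A_{ij}=\exp(\langle x_i,y_j\rangle/d)$. Output a permutation whose law is within $\epsilon$ of $\mathcal G_A$ in total variation.

Here $A$ is an attention matrix. If every row chose its column independently, the low-rank method of Alman and Song [AS23] would handle bounded entries in almost linear time. Requiring a bijection turns the normalizing constant into a permanent. We address two questions.

- **Q1.** When can the true posterior over matchings be sampled in almost linear time?
- **Q2.** When is quadratic time necessary?

### 1.1 Our Results

In logarithmic dimension, the transition occurs at the same scale as for attention.

**Theorem 1.3 (Upper bound, informal version of Theorem 3.10).** $\mathsf{AMS}(n,O(\log n),o(\sqrt{\log n}),1/\mathrm{poly}(n))$ can be solved in time $n^{1+o(1)}$.

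**Theorem 1.4 (Lower bound, informal version of Theorem 5.3).** Under the Orthogonal Vectors Hypothesis, for each $q>0$ there are $C,C'$ such that $\mathsf{AMS}(n,C\log n,C'\sqrt{\log n},1/3)$ has no $O(n^{2-q})$ time algorithm.

In one dimension, the bound on the entries can be replaced by a condition that the three models above satisfy, always or with high probability. The *displacement* of two sorted lists is $\max_i|x_i-y_i|$.

**Theorem 1.5 (One dimension, informal version of Theorem 4.3).** If $d=1$ and the displacement is at most $D$, then $\mathsf{AMS}$ can be solved in time $n\,\mathrm{poly}(D,\log(n/\epsilon))$, regardless of $B$.

Both algorithms rest on a general statement.

**Theorem 1.6 (Low rank, restated as Theorem 3.9).** Given $U,V\in[e^{-L},e^L]^{n\times r}$, one can sample $\mathcal G_{UV^\top}$ to error $\epsilon$ in time $n\,\mathrm{poly}(r,L,\log(n/\epsilon))$.

The hidden polynomials have large degree, and we make no claim of practicality.

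**Related Work.**

Jerrum, Sinclair and Vigoda [JSV04] sample $\mathcal G_A$ in polynomial time for every $A$, and [BSVV08] gave the bound $\widetilde O(n^7)$. Any algorithm for general matrices must read $n^2$ entries. For rank $r$, Barvinok [Bar96] computes the permanent in time $n^{O(r)}$. For nonnegative rank $r$, the Bethe and scaled Sinkhorn permanents are accurate to a factor $e^{O(r\log n)}$ [ACSS21]. Low-rank approximation also accelerates Sinkhorn scaling [ABRN19, SC20], which solves a mean-field relaxation of our problem. None of these gives a nearly linear time sampler.

For the Mallows model, Zhong [Zho21] proves fast mixing of a hit-and-run chain when $\beta=O(n^{-2})$. Alimohammadi and Asgari [AA25] give a polynomial-time sampler for fixed $\beta$. Fan, Wee and Yang [FWY26] approximate one-dimensional posterior marginals locally, on average, for random points and a class of noise laws of scale $1/n$. For Gaussian noise, Theorem 1.5 covers every scale and every point set, and it controls the entire joint law.

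### 1.2 Technique Overview

We start from the idea of [AS23]: a low-degree polynomial turns the exponential of a bounded low-rank matrix into a low-rank matrix, with small *relative* error in each entry. Relative error is preserved by products over matchings. We also arrange for positive factors, so that each edge of a matching can be given one of $r$ labels.

We sample the labels with a Markov chain that allows two holes, and learn the hole weights by annealing as in [JSV04]. The usual analysis superimposes two independent matchings [JS89]. It loses a factor of $n$ because the resulting cycles are long. We cut them into short cycles that can be reversed independently, and apply the Efron–Stein inequality. The cutting refines the random pairings used for Eulerian orientations [McQ13]. Its weights are those of heaps of cycles [Vie86, Sta73].

A label used by $g$ edges contributes a factor $g!$, which couples the short cycles. We remove the large factorials with random external fields, in the spirit of [BB19], and prove that these fields are log-concave on their typical range.

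In one dimension, a coupling shows that correlations decay over polylogarithmic distances at every density of points. Entries are bounded within such a window, so the low-rank sampler applies there.

**Roadmap.**

Section 2 collects tools. Section 3 gives the low-rank sampler, Section 4 treats one dimension, and Section 5 proves the lower bound. Section 6 concludes.

## 2 Preliminaries

We use a real RAM with exponentials, logarithms and uniform random numbers. Scaling a row or column of $A$ leaves $\mathcal G_A$ unchanged. Multiplying each entry by $1\pm\epsilon/(4n)$ changes it by at most $\epsilon$ in total variation.

For a function of independent fair bits, the Efron–Stein inequality states that $\mathrm{Var}f\le\frac14\sum_i\mathbb E(\Delta_if)^2$, where $\Delta_if$ is the effect of flipping bit $i$.

**Lemma 2.1 ([BL76]).** If a density $\rho$ on a convex set satisfies $-\nabla^2\log\rho\succeq\mathrm{diag}(\kappa)\succ0$, then $\mathrm{Var}_\rho F\le\mathbb E_\rho\sum_l(\partial_lF)^2/\kappa_l$.

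**Lemma 2.2 ([NOR10]).** Let $G$ be a monotone vector field on a box in $\mathbb R^m$, with $\sup\|G\|\cdot\mathrm{diam}\le M$. In $\mathrm{poly}(m,\log(M/\eta))$ evaluations and operations, one can find $z$ in the box with $\langle G(z'),z-z'\rangle\le\eta$ for all $z'$ in the box.

## 3 Matching Algorithm

Sections 3.1 and 3.2 prepare the matrix. Sections 3.3 and 3.4 define the chain and its starting law. Sections 3.5–3.7 analyze it, and Section 3.8 assembles the algorithm.

### 3.1 From Bounded Entries to Positive Factors

**Lemma 3.1.** Let $B\ge1$ and let $p\ge9B^2$ be an integer. Up to row and column scaling, $A$ is within entrywise relative error $(9eB^2/p)^p$ of a matrix $UV^\top$ as in Theorem 1.6, with $r=\binom{d+p}{p}$ and $L=O(p\log(pdB))$. The factors can be computed in time $nr\,\mathrm{poly}(d,p)$.

*Proof.* Adding $2B$ to every coordinate only scales rows and columns. Now the coordinates lie in $[B,3B]$, and $z=\langle x,y\rangle/d\le9B^2$. The degree-$p$ Taylor polynomial of $e^z$ has relative error $\Pr[\mathrm{Poisson}(z)>p]\le(9eB^2/p)^p$. It equals $\sum_{|\kappa|\le p}x^\kappa y^\kappa/(d^{|\kappa|}\kappa!)$, which gives the factors. ∎

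### 3.2 From Positive Factors to a Normal Form

A *normal form* consists of probability vectors $P_i,Q_j$ on $[r]$ with $\sum_iP_i=\sum_jQ_j=\mu$. It represents the matrix with entries $\sum_lP_i(l)Q_j(l)/\mu_l$.

**Lemma 3.2.** In time $n\,\mathrm{poly}(r,L,\log(n/\epsilon))$, one can compute a normal form that represents $UV^\top$ up to scaling and relative error $\epsilon/(4n)$. Its entries are at least $e^{-O(L+\log(nr))}$.

*Proof.* The function

$$\Lambda(\mu,p,q)=\sum_i\log\sum_lU_{il}\mu_le^{p_l}+\sum_j\log\sum_lV_{jl}e^{q_l}-\langle\mu,p+q\rangle$$

is concave in $\mu$ and convex in $(p,q)$. Hence $G=(-\nabla_\mu\Lambda,\nabla_p\Lambda,\nabla_q\Lambda)$ is monotone, and it can be evaluated in time $O(nr)$. Put $P_i(l)\propto U_{il}\mu_le^{p_l}$ and $Q_j(l)\propto V_{jl}e^{q_l}$. Then $G=0$ means $\sum P_i=\sum Q_j=\mu$ and $p_l+q_l=1$, which gives an exact normal form.

By Sinkhorn's theorem, some scaling $(a_i(UV^\top)_{ij}b_j)$ is doubly stochastic. Let $u_l=\sum_jb_jV_{jl}$ and $v_l=\sum_ia_iU_{il}$, normalized so that $v_1=1$. Then $\mu_l=u_lv_l$, $q_l=\log v_l$, $p_l=1-q_l$ is a zero $z^*$ of $G$. It has $|q_l|\le2L$ and $ne^{-4L}/r\le\mu_l\le n$. So we know a box that contains a ball around $z^*$, where the inverse radius, the diameter of the box and the Lipschitz constant of $G$ are at most $M=e^{O(L+\log(nr))}$.

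Take $z$ from Lemma 2.2 and apply its guarantee at $z+\sqrt\eta\,(z'-z)$. This gives $\langle G(z),z-z'\rangle\le\sqrt\eta\,M^{O(1)}$ for every $z'$ in the box. Choose $z'=z^*-G(z)/(M\|G(z)\|)$ and use $\langle G(z),z-z^*\rangle\ge0$ to obtain $\|G(z)\|\le\sqrt\eta\,M^{O(1)}$.

Finally, rescale $\mu$ to have sum $n$, add $(\mu-\sum P_i)/n$ to each $P_i$, and correct $Q$ likewise. For $\eta=(\epsilon/M)^{O(1)}$, the total relative error is as claimed. ∎

### 3.3 The Markov Chain

Fix a normal form and a large absolute constant $C$. Choose $H\ge\max(r,C,C\log(n/\epsilon))$ so that all entries are at least $e^{-H}$. A label $l$ is *heavy* if $\mu_l\ge H^{12}$, and *light* otherwise.

The $2n$ rows and columns are called *items*. A state $X=(a,b)\in[r]^n\times[r]^n$ gives each item a label. Let $\alpha(a)$ be the vector of label counts, and define

$$\Omega^{kl}=\{X:\alpha(a)-\alpha(b)=e_k-e_l\},\qquad g(X)=\tfrac12(\alpha(a)+\alpha(b)).$$

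The *classes* are $\Omega^0=\Omega^{kk}$ and the sets $\Omega^{kl}$ with $k\ne l$. Their union is $\Omega$. Write $P(a)=\prod_iP_i(a_i)$, and similarly $Q(b)$. Set

$$\lambda(X)=P(a)Q(b)\prod_le^{\mu_l}\mu_l^{-g_l}\prod_{l\text{ light}}\lceil g_l\rceil!\prod_{l\text{ heavy}}\Gamma(g_l+1).$$

For a class $c$, let $Z^c$ be its total weight and let $\nu^c=\lambda/Z^c$.

Suppose we draw $X\sim\nu^0$ and then a uniformly random label-preserving bijection from rows to columns. The factorials cancel, so this bijection has the desired Gibbs law. It therefore suffices to sample $\nu^0$.

Estimates $\widehat Z^c$ are *good* if they are within a factor $4$ of $Z^c/Z^0$. Our chain is the lazy Metropolis chain on $\Omega$ with stationary law $\pi\propto\lambda/\widehat Z^c$ on class $c$. It proposes a uniform label for a uniform item.

### 3.4 Warm Start

**Lemma 3.3.** Let $\alpha$ be a nonnegative integer vector with sum $n$ and $\|\alpha-\mu\|_\infty\le2$. There is an $nH^{O(1)}$ time algorithm that fails with probability at most $e^{-H}$ and otherwise outputs $a$ with $\alpha(a)=\alpha$. Each $a$ is output with probability at most $e^{O(H^6)}P(a)$. In particular, $P(\alpha(a)=\alpha)\ge e^{-O(H^6)}$. The same holds for $Q$.

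*Proof.* Draw $a,a'$ independently from $P$. For $k\ne l$, let $w_{kl}=\sum_iP_i(k)P_i(l)$, let $N_{kl}=|\{i:a_i=k,a_i'=l\}|$, and let

$$t_{kl}=\sum_i\big(\mathbf 1[a_i=k]P_i(l)-\mathbf 1[a_i=l]P_i(k)\big).$$

Then $t_{kl}=-t_{lk}$ and $\sum_lt_{kl}=\alpha_k(a)-\mu_k$. Both $t_{kl}$ and $N_{kl}-w_{kl}$ are sums of independent centered terms bounded by $1$, with variance at most $w_{kl}$. Fail if any of them exceeds $H\sqrt{w_{kl}}+H^2$ in absolute value. Bernstein's inequality bounds the failure probability.

Whenever $w_{kl}\ge H^4$ and $t_{kl}>0$, exchange $a_i$ with $a_i'$ for $\lfloor t_{kl}\rfloor$ uniformly chosen indices counted by $N_{kl}$. Now $\|\alpha(a)-\alpha\|_1=O(H^5)$. Relabel $O(H^5)$ indices to reach $\alpha$.

We now bound the density. Sum over the $e^{O(H^3)}$ possible numbers of exchanges, so that these numbers can be treated as fixed. Condition on the unordered pairs $\{a_i,a_i'\}$. The $N$ indices with pair $\{k,l\}$ initially have independent uniform orientations. After the exchanges their law is exchangeable, and different pairs remain independent. If exchanges occurred, a nonfailing outcome has count $N'=N/2+O(H\sqrt N)$, so its probability is at most $1/\binom N{N'}\le e^{O(H^2)}2^{-N}$. Thus the density relative to $P$ is at most $e^{O(H^4)}$ before the final relabeling.

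That relabeling has $e^{O(H^6)}$ preimages and changes $P(a)$ by a factor at most $e^{O(H^6)}$. ∎

### 3.5 From Factorials to External Fields

For a vector $s$ indexed by the heavy labels, obtain $\lambda_s$ from $\lambda$ by replacing each heavy factor $e^{\mu_l}\mu_l^{-g_l}\Gamma(g_l+1)$ with $e^{s_lg_l}$. Define $Z_s^c$ and $\nu_s^c$ accordingly. The Gamma integral gives

$$\nu^c=\int\rho^c(s)\,\nu_s^c\,ds,\qquad\rho^c(s)=\frac{Z_s^c}{Z^c}\prod_{l\text{ heavy}}\mu_l\exp(s_l+\mu_l-\mu_le^{s_l}).$$

Let $\mathcal B=\{s:|s_l|\le H^4/\sqrt{\mu_l}\}$. On this box, $\|s\|_1\le1/H$ and $\sum\mu_ls_l^2\le H^9$.

**Lemma 3.4.** For every class $c$:

1. $e^{-H^7}\le Z^c\le e^{O(H^2)}$, and $\lambda(X)\ge P(a)Q(b)$.
2. $\log Z_s^c\le O(H^2)+\sum_{l\text{ heavy}}2\mu_l(e^{s_l/2}-1)$ for all $s$. On $\mathcal B$, also $\log Z_s^c\ge\sum s_l\mu_l-H^7$.
3. $\rho^c(\mathcal B)\ge1-e^{-H^8/10}$.
4. For $s\in\mathcal B$, all light $g_l$ are at most $8H^{12}$, except with $\nu_s^c$-probability $e^{-H^{12}}$.

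*Proof.* Let $I_l(t)=t\log(t/\mu_l)-t+\mu_l\ge0$. We have

$$P(\alpha(a)=\alpha)\le z^{-\alpha}\prod_i\langle P_i,z\rangle\le z^{-\alpha}e^{\langle\mu,z-\mathbf 1\rangle},$$

which equals $e^{-\sum I_l(\alpha_l)}$ at $z_l=\alpha_l/\mu_l$. By convexity of $I_l$, the states of class $c$ with a given $g$ have $P\times Q$ mass at most $e^{-2\sum I_l(g_l)}$. By Stirling's formula, the factor of label $l$ in $\lambda$ lies between $1$ and $O(n)e^{I_l(g_l)}$.

There are $e^{O(H^2)}$ values of $g$, and $\sup_t(s_lt-2I_l(t))=2\mu_l(e^{s_l/2}-1)$. This proves the upper bounds in parts 1 and 2.

For the lower bounds, round $\mu$ to an integer vector $\alpha$ with sum $n$, and choose $m$ with $\alpha_m\ge1$. Apply Lemma 3.3 to $\alpha-e_m+e_k$ and $\alpha-e_m+e_l$.

These bounds give $\rho^c(s)\le e^{2H^7}\prod_l\exp(s_l-\mu_l(e^{s_l/2}-1)^2)$. After substituting $t_l=e^{s_l/2}$, part 3 is a Gaussian tail bound.

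For part 4, retain the factor $e^{-I_l(g_l)}$ of a light label in the upper bound. When $g_l>8H^{12}$ we have $I_l(g_l)\ge g_l$, while the two bounds in part 2 differ by $O(H^9)$. ∎

### 3.6 Short Cycles

Consider a multigraph in which each vertex $v$ has degree $2d_v$. Loops are allowed, and the two ends of an edge are distinguishable. An orientation is *open at $(u,v)$* if outdegree minus indegree is $-2$ at $u$, $+2$ at $v$, and zero elsewhere.

Let $\mathcal D$ be a partition of the edges into simple cycles. Let $\chi(z)$ be the polynomial counting the $z$-colorings of these cycles in which cycles sharing a vertex have different colors. Put $\phi(\mathcal D)=(-1)^{|\mathcal D|}\chi(-1)$. This number does not depend on any orientation.

**Lemma 3.5.** We have $\phi\ge0$, and the following hold.

1. For an Eulerian orientation, $\sum\phi(\mathcal D)=\prod_wd_w!$, summed over partitions into directed simple cycles.
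2. Fix an orientation open at $(u,v)$ and an edge $e$ leaving $v$. Then $\sum\phi(\mathcal D)\le\prod_wd_w!$. Here we sum over partitions in which one cycle consists of two directed paths from $v$ to $u$, one starting with $e$, and all other cycles are directed.
3. There are at most as many orientations open at $(u,v)$ as Eulerian ones. This remains true if both must direct a specified edge into $u$.

*Proof.* A *pairing* $\mathcal T$ pairs up the ends at every vertex, and so splits the edges into $|\mathcal T|$ closed trails. Order the vertices $v_1,\dots,v_h$. Let $\chi_j(\mathcal T;z)$ count the colorings of trails in which, at each of $v_1,\dots,v_j$, all visits have distinct colors. Put $\phi_j(\mathcal T)=(-1)^{|\mathcal T|}\chi_j(\mathcal T;-1)$. Then $\phi_0=1$ and $\phi_h=\phi$. Also, $\phi_j$ vanishes if a trail visits one of $v_1,\dots,v_j$ twice.

Suppose that $\mathcal T$ pairs heads with tails at $v_j$, and that each trail visits $v_j$ at most once. A permutation $\tau$ of the trails through $v_j$ re-pairs these heads and tails. The result $\mathcal T^\tau$ merges the trails along the cycles of $\tau$. For any coloring of these trails,

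$$\mathbf 1[\text{all colors are distinct}]=\sum_\tau\mathrm{sgn}(\tau)\,\mathbf 1[\text{colors are constant on cycles of }\tau].$$

Since $\mathrm{sgn}(\tau)=(-1)^{|\mathcal T|-|\mathcal T^\tau|}$, we obtain

$$\phi_j(\mathcal T)=\sum_\tau\phi_{j-1}(\mathcal T^\tau).\tag{1}$$

Any pairing can be oriented along its trails, so induction gives $\phi_j\ge0$. Moreover, $\mathcal T^\tau$ determines $(\mathcal T,\tau)$: close up each segment between consecutive visits to $v_j$.

For part 1, every head-to-tail pairing arises as some $\mathcal T^\tau$. Thus the sum of $\phi_j$ over these pairings is independent of $j$. At $j=0$ it is $\prod d_w!$.

For part 2, take $v_1=u$ and $v_2=v$. Consider pairings that are head-to-tail except for one pair of heads at $u$ and one pair of tails at $v$, the latter including $e$. By (1), their total $\phi_h$ is at most their total $\phi_2$. Fix the pairing away from $u,v$, in one of $\prod_{w\ne u,v}d_w!$ ways. For some $t\ge1$, it creates $t+1$ segments from $v$ to $u$ and $t-1$ from $u$ to $v$.

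If $\phi_2\ne0$, every segment from $u$ to $u$ or from $v$ to $v$ is closed on itself, and the other $2t$ segments are joined in pairs. The segment starting with $e$ has at most $t$ possible partners, and the rest can be joined in $(t-1)!$ ways. In falling factorials, $\chi_2$ is a power of $z$ times $(z)_{d_u}(z)_{d_v}/(z)_t$. So $\phi_2=d_u!\,d_v!/t!$, and part 2 follows.

For part 3, every orientation in question has the same number of head-to-tail pairings away from $u,v$. Group by these pairings, and suppose $2t$ segments join $u$ and $v$. The comparison is then $\binom{2t}{t+1}\le\binom{2t}t$. If the specified edge lies on one of these segments, it is $\binom{2t-1}t=\binom{2t-1}{t-1}$. ∎

We next encode pairs of states by such graphs. A *$(k,l)$-frame* is built as follows.

- Each item is an edge whose two ends carry labels. Both are *row ends* or both are *column ends*, according to the item.
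- If $k\ne l$, add a *dummy* edge, always directed from a row end labeled $l$ to a column end labeled $k$.
- Each label must have equally many row ends and column ends. The ends of a heavy label form one vertex. The ends of a light label are matched into row–column pairs, and each pair forms a vertex.

An orientation of a frame $\mathcal F$ encodes a pair $(X,Y)$. The tails of rows and heads of columns give the labels of $X$, and the other ends give those of $Y$. Define

$$W(\mathcal F)=4^{-n}\lambda_s(X)\lambda_s(Y)\Big/\prod_{j\text{ light}}\lceil g_j(X)\rceil!\,\lceil g_j(Y)\rceil!.$$

This is a constant times a product over the non-dummy ends, so it is independent of the orientation. Let $|\mathcal F|$ be the number of vertices, and call $\mathcal F$ *small* if $|\mathcal F|\le N:=H^{14}$.

An orientation open at $(u,v)$ has *type $(k,m)$* if $u$ has label $k$, $v$ has label $m$, and $u$ is the head of the dummy when there is one.

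**Lemma 3.6.** Let $s\in\mathcal B$, and weight oriented $(k,l)$-frames by $W$.

1. Eulerian orientations encode the pairs in $\Omega^{kl}\times\Omega^0$, each with total weight $\lambda_s(X)\lambda_s(Y)$.
2. Orientations of type $(k,m)$ encode pairs in $\Omega^{ml}\times\Omega^{km}$. If $m\notin\{k,l\}$, each pair has total weight $\lambda_s(X)\lambda_s(Y)$. For every $m$, small frames contribute at most $N^2\lambda_s(X)\lambda_s(Y)$.
3. $Z_s^{km}Z_s^{ml}\le2N^2Z_s^{kl}Z_s^0$.

*Proof.* Count the dummy's ends as ends of $X$. At each vertex, outdegree minus indegree is the excess of rows over columns in $X$, minus that excess in $Y$. The two excesses sum to zero. This identifies the classes.

There are $4^n$ ways to name the ends of the items. A balanced light vertex joins two ends of $X$ or two ends of $Y$. The numbers of such matchings are exactly the factorials in $W$, which proves part 1.

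In part 2, a light $v$ joins a row end of $X$ to a column end of $Y$, and a light $u$ does the reverse. Setting aside one of $t+1$ ends and matching the rest to $t$ ends can be done in $(t+1)!$ ways. So the count is again exact when $m\notin\{k,l\}$. For light $m$, it is multiplied by $g_m(Y)$ if $m=k\ne l$, by $g_m(X)+1$ if $m=l\ne k$, and by $g_m(X)g_m(Y)$ if $m=k=l$. Each multiplier is at most $|\mathcal F|^2$.

Part 3 is trivial if $m\in\{k,l\}$. Otherwise, sum Lemma 3.5(3) over frames and choices of $(u,v)$. This gives $Z_s^{km}Z_s^{ml}\le Z_s^{kl}Z_s^0\,\mathbb E|\mathcal F|^2$, with the expectation under $\nu_s^{kl}\times\nu_s^0$. By Lemma 3.4(4), the frame is small except with probability $2e^{-H^{12}}$, and always $|\mathcal F|=O(n+r)$. ∎

### 3.7 Key Lemma

Write $\nu_s(X)=\nu_s^c(X)$ for $X$ in class $c$. Summing over pairs in $\Omega$ that differ in one label, define

$$\mathcal E_s(f)=\sum_{X\sim X'}\min(\nu_s(X),\nu_s(X'))\,(f(X)-f(X'))^2.$$

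Define $\mathcal E(f)$ in the same way from the $\nu^c$. Let $F(s)=\mathbb E_{\nu_s^0}f$.

**Lemma 3.7.** For $s\in\mathcal B$ and every class $c$:

1. There is a coupling of $\nu_s^c$ and $\nu_s^0$ that changes at most $2N$ labels in expectation, and changes each heavy $g_l$ by at most $1$.
2. On the heavy coordinates, $\mathrm{Cov}_{\nu_s^0}(g)\preceq0.6\,\mathrm{diag}(\mu)$.
3. $\mathbb E_{\nu_s^c}(f-F(s))^2\le H^{O(1)}\mathcal E_s(f)+e^{-H^8}\|f\|_\infty^2$.

*Proof.* Draw $X\sim\nu_s^c$ and $Y\sim\nu_s^0$ independently, and a uniform Eulerian oriented frame encoding them. Then draw a partition $\mathcal D$ into directed simple cycles with probability $\phi(\mathcal D)/\prod d_w!$. An outcome has probability

$$\frac{W(\mathcal F)\,\phi(\mathcal D)}{Z_s^cZ_s^0\prod_wd_w!},\tag{2}$$

which does not depend on the orientation. Hence, given $\mathcal F$ and the undirected $\mathcal D$, the cycles not containing the dummy have independent uniform orientations.

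**Part 1.** Assume $c\ne0$. Obtain $X^\circ$ from $X$ by reversing the items on the dummy's cycle. This is also what $Y$ becomes when all other cycles are reversed, so $X^\circ\sim\nu_s^0$. The cycle has at most $|\mathcal F|$ edges and at most two ends at each heavy vertex.

**Part 2.** Take $c=0$ and a vector $u$ with $\sum\mu_lu_l^2=H^{10}$, so that $\|u\|_1\le H^{-1/2}$. On the heavy coordinates, $g(X)-g(Y)=\sum_C\pm v_C$, with independent signs and $\|v_C\|_\infty\le1$. Jensen's inequality gives

$$\log\frac{Z^0_{s+u}Z^0_{s-u}}{(Z_s^0)^2}=\log\mathbb E\prod_C\cosh\langle u,v_C\rangle\ge0.49\,\mathbb E\sum_C\langle u,v_C\rangle^2=0.98\,u^\top\mathrm{Cov}(g)\,u.$$

For small $t$ we have $2(e^{t/2}-1)\le t+0.26t^2$. So Lemma 3.4(2) bounds the left side by $0.52(H^{10}+H^9)+3H^7\le0.55H^{10}$.

**Part 3.** Frames that are not small contribute $O(e^{-H^{12}})\|f\|_\infty^2$, and we omit them below. For $c=0$, let $X^C$ be the result of reversing a cycle $C$. Given $(\mathcal F,\mathcal D)$, the states $X$ and $Y$ have the same law. Efron–Stein therefore gives

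$$2\,\mathrm{Var}f=\mathbb E(f(X)-f(Y))^2\le4\,\mathbb E\,\mathrm{Var}(f(X)\mid\mathcal F,\mathcal D)\le\mathbb E\sum_C(f(X)-f(X^C))^2.$$

For $c\ne0$, it then suffices to bound $\mathbb E(f(X)-f(X^\circ))^2$.

In both cases, reverse the items one at a time along the cycle, starting at a fixed vertex $u$. On the dummy's cycle, $u$ is the dummy's head. The intermediate orientations are open, so by Lemma 3.6(2) this is a path of length at most $N$ in $\Omega$. By Cauchy–Schwarz, it remains to show that each transition $X'\to X''$ is used with probability at most $H^{O(1)}\min(\nu_s(X'),\nu_s(X''))$. Let $e$ be the item it changes. Only the cycle through $e$ can use it.

If the transition is the first step, then $X=X'$, which has probability at most $\nu_s(X')$. Otherwise, the orientation before the step is open at some $(u,v)$, and $e$ leaves $v$. This orientation, together with $\mathcal D$ and $e$, determines the original one. By (2) and Lemma 3.5(2), a given open oriented frame occurs at this step with probability at most $W(\mathcal F)/(Z_s^cZ_s^0)$.

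Fix its type $(k,m)$ and write $c=kl$, with $l=k$ if $c=0$. Summing over frames with Lemma 3.6 gives at most

$$\frac{N^2\lambda_s(X')Z_s^{km}}{Z_s^{kl}Z_s^0}\le2N^4\,\frac{\lambda_s(X')}{Z_s^{ml}}=2N^4\nu_s(X').$$

There are at most $r^2$ types.

The same argument applies to the orientation after the step, since the reversed $e$ leaves the new vertex $v$. The only exception is a step that completes a cycle. Reversing the whole cycle through $e$ preserves (2), so this case has probability at most $\nu_s(X'')$. ∎

**Lemma 3.8.** On $\mathcal B$ we have $\rho^c/\rho^0\in[0.9,1.1]$. Given good estimates, one can sample $\pi$ to error $3e^{-H}$ in time $nH^{O(1)}$.

*Proof.* The partial derivatives of $\log(Z_s^c/Z_s^0)$ are $\mathbb E_{\nu^c_s}g_l-\mathbb E_{\nu^0_s}g_l$, and Lemma 3.7(1) bounds them by $1$. Thus $\rho^c/\rho^0$ varies by a factor at most $e^{2/H}$ on $\mathcal B$. Lemma 3.4(3) gives the first claim.

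By Lemma 3.7(2), on $\mathcal B$ we have

$$-\nabla^2\log\rho^0=\mathrm{diag}(\mu_le^{s_l})-\mathrm{Cov}(g)\succeq0.3\,\mathrm{diag}(\mu).$$

Since $\partial_lF=\mathrm{Cov}(f,g_l)$, the same covariance bound gives $\sum_l(\partial_lF)^2/\mu_l\le\mathrm{Var}_{\nu_s^0}f$. Lemma 2.1 now bounds the variance of $F$, under $\rho^0$ conditioned on $\mathcal B$, by $O(1)\int_{\mathcal B}\rho^0\,\mathrm{Var}_{\nu_s^0}f$.

The first claim implies $\int_{\mathcal B}\rho^0\mathcal E_s\le2\mathcal E$. Write $f-\mathbb EF=(f-F(s))+(F(s)-\mathbb EF)$ in each class, and integrate Lemma 3.7(3). This yields

$$\mathrm{Var}_\pi f\le H^{O(1)}\mathcal E(f)+O(e^{-H^8/10})\|f\|_\infty^2.\tag{3}$$

With good estimates, $\mathcal E$ is at most $O(nr^3)$ times the Dirichlet form of the chain.

Start the chain by applying Lemma 3.3 to $P$ and $Q$ with the same $\alpha$. If neither call fails, Lemma 3.4(1) bounds the starting density relative to $\pi$ by $e^{H^7}$. This bound holds for all later densities $f_t$. Each lazy step decreases $\mathrm{Var}f_t$ by at least the Dirichlet form. So (3) gives, for some $\tau=nH^{O(1)}$,

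$$\mathrm{Var}f_t\le e^{2H^7}\big(e^{-t/\tau}+O(e^{-H^8/10})\big).$$

Take $t=\lceil3H^7\tau\rceil$. ∎

### 3.8 Main Upper Bound

**Algorithm 1.**

1. Compute a normal form $(P,Q,\mu)$.
2. Let $P_i^\theta=(1-\theta)P_i+\theta\mu/n$, and define $Q^\theta_j$ likewise. The schedule starts at $\theta=1$, continues with $\theta=1/(1+e^{-z})$ as $z$ falls from $4H$ to $-4H$ in steps of $H^{-15}$, and ends at $\theta=0$.
3. Initialize $\widehat Z^0=1$ and $\widehat Z^{kl}=\kappa_k\kappa_l$ for $k\ne l$. Here $\kappa_l=\sqrt{\mu_l}$ for light $l$ and $\kappa_l=1$ for heavy $l$.
4. At each $\theta$, draw $H^4$ independent samples using Lemma 3.8. Multiply $\widehat Z^c$ by the ratio of the frequencies of classes $c$ and $0$.
5. From the last stage, take the first sample in $\Omega^0$. Output a uniform label-preserving bijection.

**Theorem 3.9.** For $U,V\in[e^{-L},e^L]^{n\times r}$, Algorithm 1 samples $\mathcal G_{UV^\top}$ to error $\epsilon$ in time $n\,\mathrm{poly}(r,L,\log(n/\epsilon))$.

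*Proof.* Every stage is a normal form with the same $\mu$ and $H$. We show by induction that the estimates are good.

At $\theta=1$, write $\alpha(a)=\gamma+e_k$ and $\alpha(b)=\gamma+e_l$. Summing the multinomial coefficients gives

$$Z^0=e^nn!/n^n,\qquad Z^{kl}/Z^0=\sqrt{\mu_k\mu_l}\;\mathbb E\prod_{j\in\{k,l\}\text{ heavy}}\frac{\Gamma(\gamma_j+3/2)}{\Gamma(\gamma_j+2)},$$

where $\gamma\sim\mathrm{Multinomial}(n-1,\mu/n)$. Each fraction is at most $1$, and equals $(1\pm0.01)\mu_j^{-1/2}$ except with probability $e^{-\Omega(H^{12})}$. So the initial estimates are good.

Interpolate linearly between two consecutive stages. Every entry has logarithmic derivative at most $2H^{-15}$ in absolute value. At $s=0$, the derivative of $\log(Z_s^c/Z_s^0)$ is the difference between the means, under $\nu_s^c$ and $\nu_s^0$, of the sum of these derivatives over items. By Lemma 3.7(1), it is $O(1/H)$. By the first claim of Lemma 3.8, $Z^c/Z^0$ therefore changes by a factor at most $2$.

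With good estimates, each class has mass at least $1/(16r^2)$. Step 4 then finds every $Z^c/Z^0$ within a factor $2$, except with probability $H^{O(1)}e^{-H}$. These estimates are good for the next stage.

There are $O(H^{16})$ stages. The time is $nH^{O(1)}$, and the total sampling error and failure probability is $H^{O(1)}e^{-H}\le\epsilon/2$. Apply Lemma 3.2 with error $\epsilon/2$ to finish. ∎

**Theorem 3.10 (Upper bound, formal version of Theorem 1.3).** If $d=O(\log n)$, $B=o(\sqrt{\log n})$ and $\epsilon=n^{-O(1)}$, then $\mathsf{AMS}$ can be solved in time $n^{1+o(1)}$. For fixed $d$, it can be solved in time $n\,\mathrm{poly}(B,\log(n/\epsilon))$.

*Proof.* We may assume $B\ge1$. In the first case, write $B^2=(\log n)/h$ with $h\to\infty$. Lemma 3.1 achieves error $\epsilon/(8n)$ with $p=O(\log n/\log h)$, and then $r\le(e(d+p)/p)^p=n^{o(1)}$. In the second case, take $p=O(B^2+\log(n/\epsilon))$, so that $r\le(p+1)^d$. Apply Theorem 3.9. ∎

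## 4 Unbounded Entries in One Dimension

In this section $A_{ij}=e^{x_iy_j}$, both lists are sorted, and the displacement is at most $D$. Section 4.1 removes long edges, Section 4.2 proves locality, and Section 4.3 gives the sampler.

We repeatedly use *uncrossing*. For $i<i'$ and $j<j'$, replacing the edges $(i,j'),(i',j)$ by $(i,j),(i',j')$ multiplies the weight by $e^{(x_{i'}-x_i)(y_{j'}-y_j)}\ge1$.

### 4.1 Edges Are Short

**Lemma 4.1.** For $T\ge4D$, we have $\Pr[\exists i:|x_i-y_{\sigma(i)}|>T]\le n^2e^{-T^2/8}$.

*Proof.* By symmetry, consider an edge with $y_{\sigma(i)}>x_i+T$. Let $k$ be the last index with $y_k\le x_i+T/2$, so $i\le k<\sigma(i)$. Some $i'>k$ has $\sigma(i')\le k$. Then $x_{i'}-x_i\ge T/4$ and $y_{\sigma(i)}-y_{\sigma(i')}\ge T/2$. Uncrossing gains a factor $e^{T^2/8}$ and is at most $n^2$-to-one. ∎

### 4.2 Decay of Correlations

**Lemma 4.2.** For some $W=\mathrm{poly}(D,\log(n/\epsilon))$, let $J=\{i:x_i\ge x_n-W\}$. The joint law of the partners of the rows with $x_i\ge x_n-1$ is the same under $\mathcal G_A$ and $\mathcal G_{A[J,J]}$, up to total variation $\epsilon$.

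*Proof.* Take $T=4D+\Theta(\sqrt{\log(n/\epsilon)})$. The *level* of a row or column at position $z$ is $\lfloor z/T\rfloor$. Set an entry to zero if its row and column levels differ by more than one. By Lemma 4.1, this changes each law by at most $\epsilon/4$. Uncrossing still never decreases the weight.

Split each level into $w=\lceil10T^2\rceil$ equal intervals, and call the rows in one interval a *cell*. Two rows in a cell have the same support, and their ratio varies on it by a factor at most $2$.

**Moves.** A *system* is a square submatrix with positive permanent. Suppose systems $S,S'$ differ in two items, called *defects*. We couple their Gibbs matchings by revealing edges and deleting their endpoints.

A *single move* reveals the partner of one defect in its own system. If that partner is the other defect, the remaining systems are equal. We then say they *coalesce*, and give them the same matching. Otherwise, the partner becomes the new defect.

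If both defects are rows, or both are columns, a *joint move* reveals their partners under a maximal coupling. Equal partners give coalescence. For rows $i,i'$, the two laws are proportional to $A_{ij}z_j$ and $A_{i'j}z_j$, with the same minors $z_j$. Hence a joint move for two rows of one cell coalesces with probability at least $1/2$.

**Overlap.** Let a cell $R$ have $m$ rows common to both systems. Let $p_j,p_j'$ be the probabilities that column $j$ is matched into $R$. Then

$$\sum_j\min(p_j,p_j')\ge m-4.\tag{4}$$

To see this, make a joint move whenever both defects lie in $R$. Otherwise, make a single move of a defect outside $R$. At most two rows of $R$ become defects between joint moves, so at most four do so in expectation. The others receive the same partner in both matchings.

**One round.** Suppose both defects have level at most $t$. We claim that coalescence can be achieved with probability $\Omega(w^{-4})$, with the defects always staying below level $t+O(\log n)$.

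Let $m_b$ be the maximum of $20$ and the size of the largest cell at level $b$. Start at $b=t+3\lceil\log_2n\rceil+5$. While some level within distance $3$ has more than twice the current value, move there. This stops within $\log_2n$ moves, at some $b\ge t+5$.

**Case 1: a cell $R$ at level $b$ has $m_b\ge20$ rows.** Levels $b-1,b,b+1$ contain at most $M=10wm_b$ common columns, since each must have a partner.

Suppose one defect is a row $i\in S$ to the left of $R$, and $R$ still has at least $m_b-1$ common rows. Take independent Gibbs matchings of $S$ and $S'$. Unless they coalesce, two single moves follow $i$ to its partner $j$ in $S$, and then $j$ to its partner $i'$ in $S'$. Call the outcome a *hit* if $i'\in R$, and a *miss* if $i'$ is to the right of $R$.

Condition on a miss and on $(j,i')$. Apply (4) to the remaining systems, together with Cauchy–Schwarz. The expected number of columns $j^*$ matched into $R$ in both matchings is at least $(m_b-5)^2/M$. For each such column, modify the matchings as follows.

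- If $j^*<j$, uncross the edges at $j$ and $j^*$ in $S$.
- If $j^*>j$, uncross the edges at $j$ and $j^*$ in $S'$.

Either change produces a hit without losing weight. Each hit arises in at most $2M$ ways, since $j$ and $j^*$ lie within one level of $b$. Thus

$$\Pr[\text{miss}]\le\frac{2M^2}{(m_b-5)^2}\Pr[\text{hit}]=O(w^2)\Pr[\text{hit}].$$

Turn the first defect into a row, using one move if needed. Repeat double moves until a hit, a miss or coalescence occurs. Summing the inequality over these moves shows that a miss is avoided with probability $\Omega(w^{-2})$. After a hit, do the same with the second defect, and finish with a joint move. No defect passes level $b+2$.

**Case 2: all cells within three levels of $b$ have at most $40$ rows.** Levels $b-2,\dots,b+2$ then contain at most $M=O(w)$ items. Move one defect until coalescence or until it reaches level $b$, and hold it there. The rest of this case is symmetric in rows and columns, so say it is a column $j_0\in S$.

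Take independent Gibbs matchings, and let $i_0$ be the partner of $j_0$. Single moves of the other defect follow an alternating path that ends with $(i_0,j_0)$. If this path avoids level $b+2$ with probability at least $1/2$, we are done.

Otherwise, with probability at least $1/2$, the path steps from strictly left of the edge $(i_0,j_0)$ to strictly right of it, no later than its first visit to level $b+2$. Here rows are compared with $i_0$ and columns with $j_0$. Such a step starts in levels $b-2,\dots,b+1$, which the path visits at most $M$ times. So for some fixed $k$, it occurs at the $k$th visit with probability at least $1/(2M)$.

Walk until that visit, stopping early if level $b+2$ is reached. Let $\xi$ be the conditional probability of such a step.

- If the moving defect is a row $i$, uncross its edge with $(i_0,j_0)$. This map is at most $M$-to-one and produces the edge $(i,j_0)$. So a single move coalesces with probability at least $\xi/M$.
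- If it is a column $j<j_0$, let $q,q_0$ be the partner laws of $j,j_0$. For $i>i_0$ we have $q(i)q_0(i_0)\le q(i_0)q_0(i)$. Hence $q(i)\le q_0(i)$ or $q_0(i_0)\le q(i_0)$. This gives $\xi\le2\sum\min(q,q_0)$, so a joint move coalesces with probability at least $\xi/2$.

The round succeeds with probability $\Omega(w^{-2})$, which proves the claim.

**Conclusion.** Pass from $A$ to $A[J,J]$ by deleting row $i$ and column $i$, one index $i\notin J$ at a time. Every intermediate matrix has a positive diagonal. Each deletion creates defects at positions at most $x_n-W+D$. For $W=\Theta(Tw^4\log^2(n/\epsilon))$, there is room for enough rounds to coalesce, except with probability $\epsilon/(2n)$, before any observed row is revealed. Sum over the deletions. ∎

### 4.3 From Windows to the Whole Line

**Theorem 4.3 (Formal version of Theorem 1.5).** For sorted $x,y\in\mathbb R^n$ with displacement at most $D$, one can sample $\mathcal G_A$ to error $\epsilon$ in time $n\,\mathrm{poly}(D,\log(n/\epsilon))$.

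*Proof.* Choose $T=4D+\Theta(\sqrt{\log(n/\epsilon)})$ so that Lemma 4.1 gives probability at most $\epsilon/2$. Choose $W$ from Lemma 4.2 for displacement $T$ and error $\epsilon/(4n)$.

Let $x_{\max}$ be the position of the largest remaining row. Form a window from the remaining rows within $W$ of it and equally many of the largest remaining columns. If its displacement exceeds $T$, stop and output any permutation. Otherwise, recenter the window and sample it to error $\epsilon/(4n)$, using Theorem 3.10 with $B=W+T$. Keep the edges of the rows within $1$ of $x_{\max}$, delete their endpoints, and repeat.

Couple this with the process that reveals a true Gibbs matching in the same order. If all its edges have length at most $T$, every remaining instance has displacement at most $T$, because sorting minimizes the longest edge. Each round then has coupling error at most $\epsilon/(2n)$. Finally, each row appears in at most $W+1$ windows, which bounds the time. ∎

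**Corollary 4.4.**

1. For every $\beta\ge0$, the Mallows model with Spearman's distance can be sampled to error $\epsilon$ in time $n\,\mathrm{polylog}(n/\epsilon)$.
2. Let $y$ be a uniform shuffle of an arbitrary $x\in\mathbb R^n$ plus independent standard Gaussian noise. With probability at least $1-1/n$ over $y$, the posterior can be sampled in the same time. Moreover, all $n$ coordinates of the permutation-invariant oracle $\mathbb E[x_{\sigma^{-1}(j)}\mid y]$ can be computed to within $\eta$, with high probability, in time $n\eta^{-2}\,\mathrm{polylog}(n/\eta)$.

*Proof.* For part 1, take $x_i=y_i=\sqrt{2\beta}\,i$, so $D=0$. In part 2, the displacement is at most the largest noise magnitude, which is $O(\sqrt{\log n})$. To compute the oracle, average independent samples of $x_{\sigma^{-1}(j)}-y_j$, clipped at $O(\sqrt{\log(n/\eta)})$. Integrating Lemma 4.1 bounds the bias, and Hoeffding's inequality bounds the fluctuations. ∎

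Every other noise level reduces to part 2 by rescaling.

## 5 Hardness

We state the assumption in Section 5.1 and give the reduction in Section 5.2.

### 5.1 Orthogonal Vectors and Closest Pairs

In view of the reported refutation of SETH (see the discussion in [HC26]), we assume the Orthogonal Vectors Hypothesis directly.

**Hypothesis 5.1 ($\mathsf{OVH}$).** For every $q>0$ there is $C$ such that no randomized $O(n^{2-q})$ time algorithm decides whether two sets of $n$ vectors in $\{0,1\}^{C\log n}$ contain an orthogonal pair.

**Lemma 5.2 ([Rub18]).** Under $\mathsf{OVH}$, for every $q>0$ there are $C$ and $\gamma\in(0,1)$ with the following property. Approximating the minimum Hamming distance between two sets of $n$ vectors in $\{\pm1\}^{C\log n}$ within a factor $1+\gamma$ requires time $\Omega(n^{2-q})$.

### 5.2 Hardness Result

**Theorem 5.3 (Formal version of Theorem 1.4).** Under $\mathsf{OVH}$, for every $q>0$ there are $C,C'$ such that $\mathsf{AMS}(n,C\log n,C'\sqrt{\log n},1/3)$ cannot be solved in time $O(n^{2-q})$.

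*Proof.* Assume $q<1/2$. Take an instance $a_i,b_j\in\{\pm1\}^d$ from Lemma 5.2 with parameter $q/2$, and let $\Delta_{ij}$ denote Hamming distance. As in [AS23], distances below $c\log n$ can be found in time $O(n^{3/2})$ by enumerating Hamming balls, for a small constant $c$.

For an integer $t\in[c\log n,d]$, put $\theta=1-(2+\gamma)t/d$ and

$$x_i=\tfrac B2(a_i,\mathbf 1_d),\qquad y_j=\tfrac B2(b_j,-\theta\mathbf 1_d).$$

Append $n$ zero vectors to each list. Entries of $A$ involving a zero vector equal $1$. The other entries, which we call *real*, satisfy

$$\log A_{ij}=\frac{B^2}{8d}\big((2+\gamma)t-2\Delta_{ij}\big).$$

For a large enough $B=O(\sqrt{\log n})$, we get $A_{ij}\ge n^3$ when $\Delta_{ij}\le t$, and $A_{ij}\le n^{-3}$ when $\Delta_{ij}\ge(1+\gamma)t$.

Exactly $(n!)^2/k!$ matchings have a given set of $k$ disjoint edges as their real edges. So if $\min\Delta_{ij}\le t$, a Gibbs matching contains a real edge with probability at least $1-n^{-3}$. If $\min\Delta_{ij}\ge(1+\gamma)t$, this probability is at most $\sum_{k\ge1}(n^2\cdot n^{-3})^k=O(1/n)$.

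Thus $O(\log n)$ calls to the sampler distinguish the two cases with high probability. Trying every $t$ approximates the minimum distance, contradicting Lemma 5.2. ∎

## 6 Conclusion

The posterior over matchings can be sampled in almost linear time throughout the bounded-entry regime of fast attention, and in one-dimensional Gaussian models at every noise level. Three questions remain open: whether the permanent itself can be estimated equally fast, whether the bound on the entries can be removed in every fixed dimension, and whether the dependence on the rank can be made practical.
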